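# Limits to the compensation of input noise in a linear perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear perceptron with $N$ inputs is trained on $p=\alpha N$ Gaussian patterns with random targets, and new Gaussian noise of variance $\gamma$ is added to the inputs in each of $n$ epochs. All batch rules are considered, meaning rules that use the data only through the $n$ noisy cost functions, with no limit on memory or computation. For fixed $\gamma$, $\frac12\le\alpha\le2$ and $N\to\infty$, the smallest excess learning error is shown to be of order $n^{-1}(|1-\alpha|+n^{-1/3})^{-2}$. The delta rule attains this order with a negative weight decay, a suitable learning rate and averaging. At $\alpha=1$ the error thus falls as $n^{-1/3}$, against $n^{-1/2}$ for a learner that sees the individual patterns. If $n\to\infty$ with $\gamma^2/n$ fixed before $N\to\infty$, the optimal error is found exactly for every $\alpha$.

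## 1. Introduction

The linear perceptron is one of the few networks in which learning time and accuracy can both be calculated. For random patterns the relaxation time of the delta rule diverges as $(1-\alpha)^{-2}$ at the capacity $\alpha=1$ [1, 2]. Krogh [3] found that fast input noise of variance $\gamma$ acts to leading order as a weight decay $\alpha\gamma$ (see also [4]), and observed that a negative decay cancels it. This concerns the averaged response of one particular rule. It leaves open how much of the noise can be undone in a given time, and whether another rule would do better.

In this paper these questions are answered for all batch rules. It turns out that a part of the weight decay can never be removed, and that this part is greatly enhanced near capacity.

The patterns, divided by $\sqrt N$, are the rows of a $p\times N$ matrix $X$ with independent $\mathcal N(0,1/N)$ entries. The targets $\zeta\in\{-1,1\}^p$ are independent of $X$. Epoch $t=1,\dots,n$ is described by

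$$X_t=X+\sqrt\gamma\,\Gamma_t,\qquad A_t=X_t^TX_t,\qquad B_t=X_t^T\zeta, \tag{1}$$

where the $\Gamma_t$ are independent matrices distributed like $X$. Noise that is redrawn at Poisson times of rate $\Delta$ has the exponential correlation assumed in [3], so $n$ corresponds to $\Delta$ times the elapsed time.

A *batch rule* is any measurable, possibly randomized, map from $(A_t,B_t)_{t\le n}$ to weights $w$. It therefore knows each noisy cost $|\zeta-X_tw|^2$ as a function of $w$. Gradient descent with any penalty, momentum, adaptive learning rates and Newton's method are all included. The learning error is measured on the clean patterns,

$$\hat E=|\zeta-Xw|^2/p. \tag{2}$$

The infimum of its expectation over batch rules is called $E_N(n)$. Limits $N\to\infty$ are taken with $p/N\to\alpha$. Put

$$E_0=\max(0,1-1/\alpha),\qquad \ell=|1-\alpha|+n^{-1/3}, \tag{3}$$

where $E_0$ is the smallest error without noise. Positive constants $c,C$, and those implied by $\asymp$, depend at most on $\gamma$ and may change from line to line.

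Three results will be proved.

(i) *Lower bound.* For fixed $\gamma>0$, all $\alpha\in[\frac12,2]$ and all $n\ge1$,

$$\liminf_{N\to\infty}E_N(n)\ge E_0+\frac{c}{n\ell^2}. \tag{4}$$

The bound at capacity also holds in a finite network:

$$E_N(n)\ge c\,n^{-1/3}\qquad\text{for } p=N\ge C,\quad 1\le n\le N^3. \tag{5}$$

(ii) *A matching rule.* For the same $\gamma,\alpha,n$ as in (4), let $w_0=0$ and

$$w_t=w_{t-1}+h\Big(B_t-A_tw_{t-1}+\frac pN\gamma\,w_{t-1}\Big),\qquad h=\frac{h_0}{\sqrt{n\ell}}, \tag{6}$$

with a suitable constant $h_0=h_0(\gamma)$. As $N\to\infty$, the expected error of $n^{-1}\sum_{t=1}^nw_t$ has upper limit at most $E_0+C/(n\ell^2)$.

(iii) *The exact optimum for strong, fast noise.* Let $\gamma^2=\nu n$. For all $\alpha,\nu>0$,

$$E_*(\alpha,\nu)\equiv\lim_{N\to\infty}\lim_{n\to\infty}E_N(n)=\frac{\alpha}{1+\alpha+\Phi},\qquad \Phi=\frac{4\pi^2}{3}\int\rho_D(z)^3\,dz. \tag{7}$$

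Here $\rho_D$ is the density of the free convolution of the limiting spectrum of $X^TX$ with a semicircle of variance $D=\alpha\nu$. As $\nu\to0$,

$$E_*(1,\nu)\sim\frac{3\pi}{2^{4/3}\,\mathrm B(\frac16,\frac52)}\,\nu^{1/3}=0.7605\ldots\,\nu^{1/3}, \tag{8}$$

where $\mathrm B$ is the beta function.

Earlier lower bounds treat related situations. Braverman *et al* [5] use the small eigenvalues of a Wishart matrix to bound the number of exact gradients needed for regression. Such a bound does not constrain a learner that is given whole Hessians. Bounds for linear stochastic approximation [6] are local minimax bounds around a nonsingular system. Pumir *et al* [7] estimate a matrix from noisy copies known only up to rotation. This is essentially the observation model used here, but their smallest singular value is bounded away from zero. In the present problem the singular values accumulate at zero and determine the exponent. To my knowledge the laws (4) and (7) have not been obtained before.

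The rule (6) is made of known parts: the correction of the Gram matrix used in errors-in-variables regression [8], and averaging of iterates [9, 10]. The matrix estimator behind (iii) is that of Bun *et al* [11], whose mean square error is studied in [12, 13]. The main new tool is a bound on the Fisher information of a noncentral Wishart matrix, proved in appendix A.

## 2. The response function

Throughout, $y=\zeta/\sqrt p$ and $u=w/\sqrt p$, so that $\hat E=|y-Xu|^2$. The normalized trace is $\operatorname{tr}=N^{-1}\operatorname{Tr}$.

The spectrum of $A=X^TX$ converges to the Marchenko–Pastur law $\rho$ [14]. It has mass $\max(0,1-\alpha)$ at zero and density $\sqrt{(s_+-s)(s-s_-)}/(2\pi s)$ between $s_\pm=(1\pm\sqrt\alpha)^2$. The static response function $G(\lambda)=\int(s+\lambda)^{-1}\rho(ds)$ obeys

$$G^{-1}=\lambda+\frac{\alpha}{1+G}. \tag{9}$$

The minimum of $|y-Xu|^2+\lambda|u|^2$ is $\lambda y^T(\lambda+XX^T)^{-1}y$. By rotation invariance and (9), its expectation tends to

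$$F(\lambda)=1-\frac{1-\lambda G}{\alpha}=\frac1{1+G(\lambda)}.$$

This function increases from $F(0)=E_0$. Equation (9) shows that $\delta=F-E_0$ satisfies $\delta(\alpha\delta+|1-\alpha|)=\lambda(1-F)$. It also gives $G\ge1/(\lambda+\alpha)$, so $1-F$ is bounded below when $\lambda$ is bounded. Hence

$$F(\lambda)-E_0\asymp\frac{\lambda}{|1-\alpha|+\sqrt\lambda}\qquad(0<\lambda\le C,\ \tfrac12\le\alpha\le2). \tag{10}$$

Consider first a learner that sees $\zeta$ and the matrices $X_t$ themselves, and put $v=\gamma/(n+\gamma)$. Given the data, the entries of $X$ are independent with variance $v/N$. Their conditional mean $\hat X$ is distributed like $\sqrt{1-v}\,X$. The conditional expected error is $|y-\hat Xu|^2+v(p/N)|u|^2$, so the optimal error of this learner tends to $F(\alpha\gamma/n)$. A batch rule has less information, and therefore

$$\liminf_{N\to\infty}E_N(n)\ge F(\alpha\gamma/n). \tag{11}$$

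At $\alpha=1$ the right side is of order $n^{-1/2}$. It will now be shown that for batch rules the decay $\alpha\gamma/n$ can be replaced by $c/(n\ell)$.

## 3. Learning from noisy cost functions

### 3.1. Removing the targets

A rotation of the pattern index, applied to $\zeta$, $X$ and all $\Gamma_t$, changes neither the observations nor the error. So $y$ may be taken to be the first coordinate vector. Let $x^T$ be the first row of $X$, let $Y$ consist of the other $q=p-1$ rows, and put $S=Y^TY$. Define $x_t,Y_t,S_t$ in the same way from $X_t$. Since $B_t=\sqrt p\,x_t$ and $A_t=x_tx_t^T+S_t$, the observations are equivalent to $(x_t,S_t)_{t\le n}$, and

$$\hat E=(1-x^Tu)^2+u^TSu. \tag{12}$$

For the lower bound the learner is also given $x$. The $x_t$ then only supply randomness, and by convexity all randomization can be averaged out. One may also assume that $u$ is bounded. Indeed, for a rule of finite expected error, replacing $u$ by zero when $|u|>R$ changes that error by $o(1)$ as $R\to\infty$.

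Let $K=N\,\mathbb E_x[ux^T]$, a bounded function of $S_1,\dots,S_n$. Then $\mathbb E_x[x^Tu]=\operatorname{tr}K$ and $\mathbb E_x[(u-Kx)x^T]=0$. Since $x$ is independent of $S$ and the $S_t$, it follows that

$$\mathbb E\hat E\ge\mathbb E\big[(1-\operatorname{tr}K)^2+\operatorname{tr}K^TSK\big]. \tag{13}$$

The right side is convex in $K$. It is unchanged when $K$ is replaced by $O^TK(OS_1O^T,\dots,OS_nO^T)O$ with $O$ orthogonal. After averaging over $O$, one may thus assume that $K$ is equivariant: conjugating all its arguments by $O$ conjugates its value.

Let $s_1\le\dots\le s_N$ be the eigenvalues of $S$, and assume $N/3\le q\le3N$. The following known fact is needed ([15]; [16], corollary 1.11). For a square matrix with independent $\mathcal N(0,1/N)$ entries, the $a$th smallest singular value lies between two positive absolute multiples of $a/N$, except with probability at most $Ce^{-ca}$.

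By interlacing, adding or removing $|q-N|$ rows shifts the index by at most $|q-N|$. At the upper end one can use $\|Y\|\le3$, which fails with probability at most $e^{-cN}$. A union bound then gives an absolute integer $L\ge1$ such that, whenever $k\ge2|q-N|+3$,

$$L^{-1}(a/N)^2\le s_a\le L(a/N)^2\qquad(k\le a\le N) \tag{14}$$

with probability at least $1-Ce^{-ck}$.

From here until (21), $S$ is a fixed matrix satisfying (14), and expectations are conditional on it. It is assumed that $N\ge C$ and that, with $\kappa=k/N$,

$$k\ge2|q-N|+3,\qquad M\equiv(2L+1)k\le N,\qquad n\kappa^3\ge1. \tag{15}$$

### 3.2. Rotating two eigenvectors

By equivariance $S$ can be taken diagonal. Changing the signs of coordinates shows that $\mathbb EK$ is then diagonal as well. Its entries are called $f_a$. The aim is to show that unequal values of $f_a$ force fluctuations off the diagonal. Information inequalities along rotations have been used for principal components by Wahl [17].

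The law of $S_t$ depends on $Y$ only through $S$. Label the rows by $a=N-q+1,\dots,N$, and take row $a$ of $Y$ to be $\sqrt{s_a}\,e_a^T$ if $a\ge1$ and zero otherwise. Then

$$S_t=\frac\gamma N Z_t^TZ_t,$$

where the $Z_t$ are independent copies of a Gaussian matrix $Z$. Its entries are independent with unit variance. Its mean $\Theta$ vanishes except for $\Theta_{aa}=\sigma_a=\sqrt{Ns_a/\gamma}$.

In appendix A it is proved that, for a row $a$ and a column $i$ with $1\le a,i\le M$ and $a\ne i$,

$$\mathbb E\Big[\big(\mathbb E[Z_{ai}\mid Z^TZ]\big)^2\Big]\le C\sigma_M^2/N. \tag{16}$$

Now take distinct $i,j\le M$ and $O_\theta=\exp[\theta(e_ie_j^T-e_je_i^T)]$. Replacing $\Theta$ by $\Theta O_\theta^T$ conjugates both $S$ and $\mathbb EK$ by $O_\theta$. Differentiating the Gaussian density at $\theta=0$ gives

$$f_j-f_i=\mathbb E\Big[K_{ji}\sum_{t=1}^n\big(\sigma_j(Z_t)_{ji}-\sigma_i(Z_t)_{ij}\big)\Big].$$

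A term that refers to a missing row has $\sigma=0$ and is omitted.

Since $K$ depends only on the $S_t$, each summand may be replaced by its conditional expectation given $S_t$. These variables are independent and centred. By (16) each has variance at most $C\sigma_M^4/N\le CNs_M^2$. The Cauchy–Schwarz inequality gives

$$\mathbb EK_{ji}^2\ge\frac{c\,(f_i-f_j)^2}{nNs_M^2}. \tag{17}$$

Without the conditioning, the variance would be $N(s_i+s_j)/\gamma$. The extra power of the small eigenvalue in (17) is what separates batch rules from the learner of section 2.

### 3.3. The residual weight decay

Let $I=\{1,\dots,k\}$ and $J=\{M-k+1,\dots,M\}$. By (14), $s_i\le L\kappa^2$ on $I$ and $4L\kappa^2\le s_j\le C\kappa^2$ on $J$. In $\operatorname{Tr}K^TSK=\sum_{a,b}s_aK_{ab}^2$, keep only the diagonal and the block $J\times I$. Then (17) yields

$$\mathbb E\operatorname{tr}K^TSK\ge Q(f)\equiv\frac1N\Big[\sum_as_af_a^2+\frac\beta k\sum_{i\in I,\,j\in J}(f_i-f_j)^2\Big],\qquad\beta=\frac{c}{n\kappa}. \tag{18}$$

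Taking $c\le1$ ensures $\beta\le\kappa^2$.

For $0\le s\le s'/4$ and $0<\beta\le s'/4$,

$$\begin{aligned}\max_{f,f'}\big[2f+2f'-sf^2-s'f'^2-\beta(f-f')^2\big]&=\frac{s+s'+4\beta}{ss'+\beta(s+s')}\\&\le\frac1{s'}+\frac{1+3\beta/s'}{s+\beta}\le\frac1{s'}+\frac1{s+\beta/8}.\end{aligned} \tag{19}$$

Apply this to each pair in $I\times J$ with weight $1/k$, and use $2f_a-s_af_a^2\le1/s_a$ for the other indices. With $\bar f=N^{-1}\sum_af_a$, every real vector $f$ satisfies

$$2\bar f-Q(f)\le\frac1N\Big[\sum_{a\le k}\frac1{s_a+\beta/8}+\sum_{a>k}\frac1{s_a}\Big]\le\operatorname{tr}(S+\lambda)^{-1}\equiv g,\qquad\lambda=\frac{\beta}{64L^4}. \tag{20}$$

For the second inequality, note that replacing $\beta/8$ by $\lambda$ increases the first sum by at least $k\beta/(64L^2\kappa^4)$. Inserting $\lambda$ decreases the second sum by at most $\lambda\sum_{a>k}s_a^{-2}\le\lambda L^2k/\kappa^4$, which is the same amount.

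Applying (20) to $gf/\bar f$ shows that $Q(f)\ge\bar f^2/g$. Conditionally on $S$, the right side of (13) is therefore at least

$$(1-\bar f)^2+\frac{\bar f^2}{g}\ge\frac1{1+\operatorname{tr}(S+\lambda)^{-1}},\qquad\lambda=\frac{c}{n\kappa}. \tag{21}$$

It remains to choose $k$. If $\ell\le1/(8L+4)$, take $k=\lceil2\ell N\rceil$. Then (15) holds for large $N$, and (14) holds with probability tending to one. Hence

$$\liminf_{N\to\infty}E_N(n)\ge F\Big(\frac{c}{n\ell}\Big). \tag{22}$$

If $\ell>1/(8L+4)$, the same inequality follows from (11). Since $1/(n\ell)\le\ell^2$, equations (10) and (22) prove (4).

For $p=N$ and $n\le N^3$, take $k=\lceil k_0Nn^{-1/3}\rceil$. Here the constant $k_0\ge5$ is chosen so that (14) has probability at least $\frac12$. Then $\kappa\asymp n^{-1/3}$, and (15) holds once $n$ exceeds a constant. Moreover $g\le\kappa/\lambda+L/\kappa\le Cn^{1/3}$, so (21) gives (5). The remaining small values of $n$ are covered because $E_N(n)$ is nonincreasing in $n$.

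## 4. Learning times

In this section the rule (6) is analysed by a decomposition into bias and variance, as in [10]. Assume $h_0\le1/9$, and now put

$$\lambda=\frac1{hn}=\frac{\sqrt{\ell/n}}{h_0}.$$

Then $h\le h_0n^{-1/3}$ and $\lambda\ge n^{-2/3}$. For $0\le s\le9$ and $t\le n$,

$$\phi_t(s)\equiv h\sum_{j=0}^{t-1}(1-hs)^j\le\min\Big(\frac1\lambda,\frac1s\Big)\le\frac2{s+\lambda}. \tag{23}$$

The continuous part of $\rho$ has density at most $Cs^{-1/2}$ and lies in $s\ge(1-\alpha)^2/6$. Therefore

$$\int_{s>0}\frac{\rho(ds)}{(s+\lambda)^j}\le\frac{C}{(|1-\alpha|+\sqrt\lambda)^{2j-1}}\le\frac C{\ell^{2j-1}},\qquad j=1,2. \tag{24}$$

Let $P$ project on the range of $X$. The corresponding normalized sums over the nonzero eigenvalues of $A$ converge in probability to these integrals. By rotation invariance, $y^TP(XX^T+\lambda)^{-j}y$ converges to the same integrals divided by $\alpha$.

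Condition on $y$ and on an $X$ for which $\|A\|\le9$ and these quantities are at most twice their limits. The excluded event has probability $o(1)$. Its contribution to the expected error vanishes, because at fixed $n$ the error is bounded by a polynomial in $\|X\|$ and the $\|\Gamma_t\|$, whose moments are bounded in $N$.

The solution of (6) is

$$u_t=\phi_t(A)X^Ty+h\sum_{j=1}^t(1-hA)^{t-j}\eta_j, \tag{25}$$

where

$$\eta_t=\sqrt\gamma\,\Gamma_t^T(y-Xu_{t-1})-\sqrt\gamma\,X^T\Gamma_tu_{t-1}-\gamma\Big(\Gamma_t^T\Gamma_t-\frac pN\Big)u_{t-1}.$$

Given the past, $\eta_t$ has mean zero. Along a unit vector, its three terms have variances at most $\gamma|y-Xu_{t-1}|^2/N$, $9\gamma|u_{t-1}|^2/N$ and $2\gamma^2p|u_{t-1}|^2/N^2$. So the $\eta_t$ are uncorrelated, and their covariance matrices have norm at most $CU/N$, where $U=1+\max_{t\le n}\mathbb E|u_t|^2$.

Equations (23)–(25) give

$$U\le\frac C\ell+CUh\operatorname{tr}\phi_n(A)\le\frac C\ell+CUh\Big(\frac\ell\lambda+\frac1{\sqrt\lambda}\Big)\le\frac C\ell+CU(h_0^2+h_0).$$

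The term $\ell/\lambda$ accounts for the null space of $A$. None of these constants depends on $h_0$. Fixing $h_0$ small enough thus gives $U\le C/\ell$.

The error of the average $\bar u$ is $|y-Py|^2+|Py-X\bar u|^2$, and the first term tends to $E_0$. The mean of $Py-X\bar u$ is $n^{-1}\sum_{t=1}^n(1-hXX^T)^tPy$. Its spectral multiplier is at most $\lambda\phi_n$, so its squared norm is at most

$$C\lambda^2/\ell^3\le C/(n\ell^2).$$

The fluctuating part of $\bar u$ is $n^{-1}\sum_j\phi_{n-j+1}(A)\eta_j$. It contributes at most

$$\frac{CU}{n}\operatorname{tr}\big[A(A+\lambda)^{-2}\big]\le\frac{C}{n\ell^2}.$$

This proves (ii).

Together with (4), this determines the learning time in the limit $N\to\infty$. The number of epochs that the best batch rule needs to reach an excess error $\varepsilon\le1$ is

$$n(\varepsilon)\asymp\frac{1}{\varepsilon\,(|1-\alpha|+\varepsilon)^2}. \tag{26}$$

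Without noise, the divergence $(1-\alpha)^{-2}$ of the relaxation time is a property of gradient descent, and momentum reduces it to $|1-\alpha|^{-1}$ [18]. With input noise the same power appears as the coefficient of $1/\varepsilon$ for $\varepsilon\le|1-\alpha|$, and no batch rule can reduce it.

## 5. Learning error for strong, fast noise

The optimal rule can be written down from (12). Let $\bar S=\mathbb E[S\mid S_1,\dots,S_n]$ and $\hat x=\mathbb E[x\mid x_1,\dots,x_n]$. These are independent, and $\hat x$ is distributed like $\sqrt{1-v}\,x$. Minimizing the conditional expectation of (12) gives

$$E_N(n)=\mathbb E\,\frac1{1+\hat x^T(\bar S+v/N)^{-1}\hat x}. \tag{27}$$

Now let $\gamma^2=\nu n$ and $n\to\infty$, so that $v\to0$. In appendix B it is shown that (27) converges to $\mathbb E(1+x^T\bar S^{-1}x)^{-1}$, where from now on

$$\bar S=\mathbb E[S\mid H],\qquad H=S+\sqrt{D_N}\,W,\qquad D_N=\nu q/N. \tag{28}$$

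Here $W$ is an independent symmetric Gaussian matrix with density proportional to $\exp(-\frac N4\operatorname{Tr}W^2)$. The posterior of $S$ is its prior weighted by

$$\Lambda(S,H)=\exp\Big[\frac N{2D_N}\operatorname{Tr}SH-\frac N{4D_N}\operatorname{Tr}S^2\Big]. \tag{29}$$

As $N\to\infty$ the spectrum of $H$ converges to $\rho_D$. For $\operatorname{Im}z>0$, its transform $m(z)=\int\rho_D(s)(s-z)^{-1}ds$ is the unique solution in the upper half plane of [19]

$$z=-\frac1m+\frac\alpha{1+m}-Dm. \tag{30}$$

It is bounded and extends continuously to the real axis, where $\operatorname{Im}m=\pi\rho_D$ [20].

The error involves the inverse of $\bar S$, so a mean square approximation of $\bar S$ is not sufficient. Its spectrum will be found first, and then its smallest eigenvalue will be bounded.

By (29), $\bar S$ is a positive multiple of the gradient of $\log\mathbb E_S\Lambda(S,H)$. This function of $H$ is convex and orthogonally invariant. Hence $\bar S$ has the same eigenvectors as $H$. Let $\chi_i$ be its eigenvalue corresponding to the eigenvalue $z_i$ of $H$, with $z_1<\dots<z_N$. Monotonicity of the gradient, applied to an exchange of two eigenvalues, gives $\chi_1\le\dots\le\chi_N$.

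Put $R=(H-z)^{-1}$, so that $\operatorname{tr}SR=1+z\operatorname{tr}R-\sqrt{D_N}\operatorname{tr}WR$. Gaussian integration by parts gives $\mathbb E_W\operatorname{tr}WR=-\sqrt{D_N}\,\mathbb E_W(\operatorname{tr}R)^2+O(1/N)$. The Gaussian Poincaré inequality shows that the fluctuations of $\operatorname{tr}SR$ due to $W$ vanish. Thus

$$\operatorname{tr}SR\to1+zm+Dm^2=\frac{\alpha m}{1+m}. \tag{31}$$

The convergence is in $L^1$, because $|\operatorname{tr}SR|\le\operatorname{tr}S/\operatorname{Im}z$. It therefore persists after conditioning on $H$, which turns the left side into $N^{-1}\sum_i\chi_i/(z_i-z)$. Since $\|H\|$ is bounded in probability, Stieltjes inversion gives

$$\frac1N\sum_i\chi_i\delta_{z_i}\to\chi(z)\rho_D(z)\,dz,\qquad\chi(z)=\frac{\alpha}{|1+m(z)|^2}, \tag{32}$$

weakly in probability. The function $\chi$ is the estimator of [11] for this ensemble.

Let $z(\tau)$ be the quantile function of $\rho_D$. By (32), the functions $\int_0^\tau\chi_{\lceil N\tau'\rceil}d\tau'$ converge to $\int_0^\tau\chi(z(\tau'))\,d\tau'$. They are convex, because the $\chi_i$ are ordered, so their derivatives converge in probability at almost every $\tau$. The empirical law of the $\chi_i$ thus converges to the law of $\chi(z)$ under $\rho_D$.

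To control $\chi_1$, let $e$ be the unit eigenvector belonging to $z_1$. Integrate by parts in the posterior of $Y$ along the vector field $Y\mapsto Yee^T$, whose divergence is $q$. With the prior $\exp(-\frac N2\operatorname{Tr}S)$ and the weight (29), this gives

$$\frac qND_N=(D_N-z_1)\chi_1+\mathbb E[e^TS^2e\mid H]\le(D_N+\|H\|)\chi_1+\big(\chi_1\,\mathbb E[\|S\|^3\mid H]\big)^{1/2}. \tag{33}$$

Both $\|H\|$ and $\mathbb E[\|S\|^3\mid H]$ are bounded in probability, and hence so is $1/\chi_1$. Consequently $x^T\bar S^{-1}x-\operatorname{tr}\bar S^{-1}\to0$ and

$$\operatorname{tr}\bar S^{-1}\to\frac1\alpha\int|1+m|^2\rho_D\,dz, \tag{34}$$

both in probability.

Closing the contour in the upper half plane shows that $\int m^2dz=\int m^3dz=0$. The imaginary parts of these identities are

$$\int(\operatorname{Re}m)\rho_D\,dz=0,\qquad3\int(\operatorname{Re}m)^2\rho_D\,dz=\pi^2\int\rho_D^3\,dz.$$

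The limit in (34) is therefore $(1+\Phi)/\alpha$, and bounded convergence proves (7). The quantity $\Phi$ is the free Fisher information of $\rho_D$ [21]. Its behaviour at $\alpha=1$, which gives (8), is derived in appendix C.

It is instructive to compare this with a tuned weight decay, $u=(H+xx^T+\lambda)^{-1}x$. Take any fixed $\lambda$ for which the smallest eigenvalue of $H+\lambda$ stays above a positive constant. With $R=(H+\lambda)^{-1}$, the error (12) is $(1+x^TRSRx)/(1+x^TRx)^2$. Differentiating (30) and (31) shows that its reciprocal tends to

$$(1+m)^2-\frac{\alpha m^2}{1-Dm^2},\qquad m=m(-\lambda)\in(0,D^{-1/2}). \tag{35}$$

At $\alpha=1$ this is at most $1+2m-\nu m^4\le1+\frac32(2\nu)^{-1/3}$. For small $\nu$, every such decay thus has an error of at least $(0.8399\ldots+o(1))\,\nu^{1/3}$, about ten per cent above (8).

## 6. Conclusion

Input noise can be compensated by a batch rule only up to a remainder. After $n$ epochs every such rule has an error at least as large as the minimum of the noiseless cost with a weight decay $c/(n\ell)$. At capacity this decay is of order $n^{-2/3}$, and the error is of order $n^{-1/3}$. The negative decay proposed in [3], combined with averaging, reaches this order while storing only two vectors. Storing and processing all the Hessians can improve it by at most a constant factor.

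The loss arises when the cost is summed over the patterns. A learner that follows each pattern through the epochs reaches an error $\varepsilon$ at capacity in order $\varepsilon^{-2}$ epochs, whereas a batch rule needs order $\varepsilon^{-3}$.

The lower bound uses Gaussian patterns and Gaussian noise that is independent between epochs. It does not cover rules that receive the gradients of individual patterns. The exact amplitude was found only in the limit (7), and its value at fixed $\gamma$ remains open.

## Appendix A. Fisher information of a noisy Gram matrix

In this appendix (16) is proved. The method is to add to $Z_{ai}$ a term of conditional mean zero that cancels nearly all of it. This is similar in spirit to the variational treatment of the Fisher information of a marginal in [22]. Here the term is constructed explicitly, one row at a time.

Let $r=\lceil\min(1,\gamma)N/4\rceil$. Let $\mathcal R$ consist of the $r$ lowest row labels different from $a$ and $i$, which exist for $N\ge C$. For $b\in\mathcal R$ with $b>M$, let $r_b$ be the number of elements of $\mathcal R$ below $b$. By (15), $r_b\ge b-|q-N|-3\ge b/2$. Then (14) gives

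$$\frac{\sigma_b^2}{r_b^2}\le\frac{4L}{\gamma N}. \tag{A1}$$

Define polynomials $\psi_d$, $d\in\mathcal R$, starting from the largest label, by

$$\psi_d=\frac{Z_{di}}r-\sum_{b\in\mathcal R,\ b>\max(d,M)}\frac{\sigma_b}{r_b}Z_{db}\,\psi_b. \tag{A2}$$

Only entries off the diagonal occur, and these are standard normal. For $b>d$, $\psi_b$ does not involve row $d$. Hence $\mathbb E\psi_d^2=r^{-2}+\sum_b(\sigma_b/r_b)^2\,\mathbb E\psi_b^2$, with the same range of $b$ as in (A2). Solving this recursion and using (A1),

$$\mathbb E\psi_d^2=\frac1{r^2}\prod_b\Big(1+\frac{\sigma_b^2}{r_b^2}\Big)\le\frac{e^{4Lr/(\gamma N)}}{r^2}\le\frac{e^{2L}}{r^2}. \tag{A3}$$

Write $\partial_{db}=\partial/\partial Z_{db}$. Rotations of the rows $a$ and $d$ are generated by

$$\mathcal L_d=\sum_{b=1}^N(Z_{db}\,\partial_{ab}-Z_{ab}\,\partial_{db}).$$

They preserve Lebesgue measure and $Z^TZ$. Applied to the logarithm of the density of $Z$, the generator gives $\sigma_aZ_{da}-\sigma_dZ_{ad}$, where the second term is absent for $d\le0$.

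Let $\varphi$ be bounded and measurable. Change variables by such a rotation in $\mathbb E[\varphi(Z^TZ)\psi_d]$, differentiate with respect to the angle, and sum over $d$. This gives

$$\mathbb E\Big[\sum_{d\in\mathcal R}\big(\mathcal L_d\psi_d+\psi_d(\sigma_aZ_{da}-\sigma_dZ_{ad})\big)\ \Big|\ Z^TZ\Big]=0. \tag{A4}$$

The polynomial $\psi_d$ does not involve row $a$, and its dependence on row $d$ is explicit in (A2). Each $b\in\mathcal R$ with $b>M$ occurs there for exactly $r_b$ values of $d$. Therefore

$$\sum_{d\in\mathcal R}\mathcal L_d\psi_d=-Z_{ai}+\sum_{b\in\mathcal R,\ b>M}\sigma_bZ_{ab}\psi_b. \tag{A5}$$

The last sum cancels all terms $\sigma_dZ_{ad}\psi_d$ with $d>M$ in (A4). What remains is

$$\mathbb E[Z_{ai}\mid Z^TZ]=\mathbb E\Big[\sigma_a\sum_{d\in\mathcal R}Z_{da}\psi_d-\sum_{d\in\mathcal R,\ 1\le d\le M}\sigma_dZ_{ad}\psi_d\ \Big|\ Z^TZ\Big]. \tag{A6}$$

No $\psi_d$ involves row $a$ or column $a$. The variables $Z_{da}$ and $Z_{ad}$ in (A6) are thus independent standard normals, independent of all the $\psi_d$. Their coefficients $\sigma_a$ and $\sigma_d$ are at most $\sigma_M$. Jensen's inequality and (A3) now give

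$$\mathbb E\Big[\big(\mathbb E[Z_{ai}\mid Z^TZ]\big)^2\Big]\le2\sigma_M^2\sum_{d\in\mathcal R}\mathbb E\psi_d^2\le\frac{2e^{2L}\sigma_M^2}{r},$$

which is (16).

## Appendix B. The limit of strong, fast noise

Here $N$ and $q\ge1$ are fixed, and $\gamma^2=\nu n$. Likelihood ratios are taken with respect to $S=0$, under which the $Z_t$ are standard Gaussian matrices.

For a given $S$ one has $\Theta^T\Theta=NS/\gamma$. The likelihood ratio of $Z^TZ$ is that of $Z$ averaged over the orthogonal group $\mathrm O(q)$. Odd powers of $\Theta$ drop out of this average, and

$$e^{-\frac12\operatorname{Tr}\Theta^T\Theta}\int e^{\operatorname{Tr}\Theta^TOZ}\,dO=1+\frac{N}{2q\gamma}\operatorname{Tr}S(Z^TZ-q)+\omega. \tag{B1}$$

By Taylor's formula and Gaussian integrability, $\omega$ has $L^2$ norm $O(\|\Theta\|^4)=O(1/n)$. It has mean zero, so the sum of $n$ independent copies tends to zero. The middle term is $n^{-1/2}$ times a fixed centred polynomial in $Z$, and its variance is $N\operatorname{Tr}S^2/(2nD_N)$.

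Expanding the logarithm, the likelihood ratio $\Lambda_n(S)$ of all $n$ observations satisfies

$$\log\Lambda_n(S)-\log\Lambda(S,H_n)\to0\ \text{ in probability},\qquad H_n=\frac1n\sum_{t=1}^n\Big(S_t-\frac qN\gamma\Big). \tag{B2}$$

By the central limit theorem, $H_n$ converges in law to $H^0=\sqrt{D_N}\,W$. Realize the observations for all $n$ on one probability space, in such a way that $H_n\to H^0$ almost surely. Then $\Lambda_n(S)\to\Lambda(S,H^0)$ in probability. Both sides are nonnegative with mean one, so the convergence holds in $L^1$ by Scheffé's lemma.

Dominated convergence over the prior of $S$ now gives

$$\mathbb E_S\Lambda_n(S)\to\mathbb E_S\Lambda(S,H^0),\qquad\mathbb E_S[S\Lambda_n(S)]\to\mathbb E_S[S\Lambda(S,H^0)]$$

in $L^1$. The first quantity is the marginal density of the data, and the ratio of the two is the posterior mean. The posterior mean therefore converges in law to that of the model (28), which is positive definite. The integrand of (27) is bounded and continuous there, so (27) converges as stated.

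## Appendix C. The amplitude at capacity

Let $\alpha=1$, so that $D=\nu$, and put $m=\nu^{-1/3}\mu$ and $z=\nu^{2/3}\tau$. Equations (30) and (7) become

$$\tau=-\frac1{\mu(\mu+\nu^{1/3})}-\mu,\qquad\nu^{1/3}\Phi=\frac4{3\pi}\int(\operatorname{Im}\mu)^3\,d\tau. \tag{C1}$$

Wherever $\rho_D>0$, the imaginary part of (30) reads $|m|^{-2}-|1+m|^{-2}=\nu$. It follows that $|1+m|\ge|m|$ and

$$\nu|m|^2|1+m|^2=|1+m|^2-|m|^2\le2|1+m|.$$

Hence $|\mu|^3\le2$, and (C1) gives $|\tau|\le|\mu|^{-2}+|\mu|\le3|\mu|^{-2}$. The integrand in (C1) is thus bounded by the integrable function $\min\{2,(3/|\tau|)^{3/2}\}$.

For real $\tau$, $\operatorname{Im}\mu$ is the largest imaginary part of a root of $\mu(\mu+\nu^{1/3})(\mu+\tau)+1$. This is continuous in $\nu$, so dominated convergence allows one to put $\nu=0$.

Write $\mu=re^{i\theta}$ with $0<\theta<\pi$. Then $\tau=-\mu^{-2}-\mu$ is real exactly when $\cos\theta=r^3/2$. In that case $\tau=r^{-2}-r^4$ and $0<r<2^{1/3}$. Therefore

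$$\lim_{\nu\to0}\nu^{1/3}\Phi=\frac4{3\pi}\int_0^{2^{1/3}}(2+4r^6)\Big(1-\frac{r^6}4\Big)^{3/2}dr=\frac{2^{4/3}}{3\pi}\,\mathrm B\Big(\frac16,\frac52\Big), \tag{C2}$$

where the last step uses $r^6/4$ as the integration variable. Inserting this in (7) gives (8).
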